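# STABLE ORDERINGS OF THE PARAMETERS OF RICHARDSON'S METHOD FOR ANY NUMBER OF ITERATIONS

Claude

*Autonomous unpublished manuscript*

For equations with a self-adjoint positive definite operator, the Nikolaev–Samarskii ordering of the Chebyshev parameters is proved to be numerically stable for every number of iterations $n$. Its constant for the effect of right-side errors on the final approximation is the least possible. The exact exponents of its intermediate growth, uniformly in $n$, are found, and a second ordering with smaller exponents is constructed.

Richardson's method with Chebyshev parameters [2] is very sensitive to the order in which the parameters are used. A stable order for $n=2^p$ was found by Lebedev and Finogenov [3] and by Samarskii [4]. Nikolaev and Samarskii [1] extended the construction to all $n$. Their stability theorems, however, concern only $n=2^p$, and for other $n$ they relied on computation. Other orderings were developed in [5, 6].

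Let $\xi$ be the ratio of the lower spectral bound to the upper one. For $n=2^p$, Theorem 1 of [1] bounds the effect on the intermediate solutions of errors in the initial data, in the right side and in the iterates by quantities of orders $\xi^{-1}$, $\xi^{-3}$ and $\xi^{-3}$. It also gives sharp estimates at the last iteration. Agarwal, Goel and Zhang [7] reduced the second and third orders to $o(\xi^{-2.73})$ and $o(\xi^{-1.73})$, again for $n=2^p$. The recent application [8] has the same restriction. Optimal sensitivity of the final approximation for every $n$ is obtained in [9], but by methods that store additional vectors. We know of no earlier proof of the sharp final estimates for the two-level scheme with general $n$.

Here we remove the restriction on $n$. For the ordering of [1] we prove the equalities at the last iteration which were observed there experimentally. The three intermediate exponents turn out to be exactly $3/2$, $2$, $2$, so the bound $\xi^{-1}$ does not extend to all $n$. A new ordering has exponents at most $1$, $3/2$, $3/2$ for every $n$, which improves on [7] even when $n=2^p$.

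Section 1 defines the orderings and states the theorems. Section 2 treats the last iteration, Section 3 the intermediate ones, and Section 4 perturbed operators. The lower bounds are proved in Section 5.

## 1. Statement of the problem and results

**1.** Let $A$ and $B$ be bounded self-adjoint positive definite operators in a real Hilbert space, with
$$\gamma_1B\le A\le\gamma_2B,\qquad 0<\gamma_1<\gamma_2,\qquad \xi=\gamma_1/\gamma_2 .$$
The equation $Au=f$ is solved by the scheme
$$B\frac{y_k-y_{k-1}}{\tau_k}+Ay_{k-1}=f,\qquad k=1,\dots,n. \tag{1.1}$$
An *ordering* is a list $\theta(1),\dots,\theta(n)$ of the numbers $1,3,\dots,2n-1$. It determines the parameters by
$$\frac1{\tau_k}=\lambda_k=\gamma_1+(\gamma_2-\gamma_1)\sin^2\frac{\beta_k}2,\qquad \beta_k=\frac{\pi\theta(k)}{2n}.$$
The passage from level $j$ to level $k$ is described by the polynomial
$$T_{k,j}(\lambda)=\prod_{i=j+1}^k(1-\tau_i\lambda),\qquad T_{k,k}=1,$$
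evaluated at $B^{-1/2}AB^{-1/2}$. We write $\|T\|$ for the maximum of $|T|$ on $[\gamma_1,\gamma_2]$, which is the largest operator norm over all admissible $A$, $B$. Define $h>0$ by $\tanh(h/2)=\sqrt\xi$. For any ordering,
$$\|T_{n,0}\|=T_{n,0}(\gamma_1)=q_n=1/\cosh nh .$$

The effects of the three kinds of error are measured by
$$C_1=\max_{1\le k\le n}\|T_{k,0}\|,\quad C_2=\max_{1\le k\le n}\sum_{j=1}^k\tau_j\|T_{k,j}\|,\quad C_3=\max_{1\le k\le n}\sum_{j=1}^k\|T_{k,j}\|.$$
As in [1], a family of orderings is called *stable* if these quantities are bounded independently of $n$. The letters $K$ and $\delta$ denote positive absolute constants, which may change from line to line.

**2.** Both orderings start from the list $(1)$ for $n=1$.

The ordering $\theta_n$ of [1] is obtained from $\theta_m$, $m=\lfloor n/2\rfloor$, by replacing each entry $\theta$ by the pair $\theta,\,2n-\theta$. If $n$ is odd, the entry $n$ is then appended.

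The new ordering $\theta^*_n$ is obtained from $\theta_m^*$, $m=\lceil n/2\rceil$, by the same replacement, with two exceptions. The last entry, which is always $1$, becomes $2n-1,\,1$. For odd $n$ the entry $2m-1=n$, which is next to last, is left single.

In both cases $\theta$ is called the *parent* of the entries that replace it. For example,
$$\theta_9=(1,17,7,11,3,15,5,13,9),\qquad \theta_9^*=(3,15,7,11,5,13,9,17,1).$$

**3.** In the following theorems $n\ge1$ and $0<\xi<1$ are arbitrary.

### Theorem 1

*For the ordering $\theta_n$,*
$$\|T_{n,j}\|=T_{n,j}(\gamma_1)\le1,\qquad 0\le j\le n, \tag{1.2}$$
$$\sum_{j=1}^n\tau_j\|T_{n,j}\|=\frac{1-q_n}{\gamma_1},\qquad \sum_{j=1}^n\|T_{n,j}\|\le\frac2{\sqrt\xi}-1. \tag{1.3}$$
*No ordering gives a smaller value to the first sum in (1.3).*

For $n=2^p$ the second sum is at most $4/(3\sqrt\xi)$ [1]. We show in Section 5 that the constant $4/3$ fails for general $n$.

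### Theorem 2

*Let $n_*$ be the largest odd divisor of $n$, and put $\Lambda(L)=n_*^{\min(1,\,4L/n)}$. For the ordering $\theta_n$, for $0\le j\le k\le n$, $L=k-j$ and $\gamma_1\le\lambda\le\gamma_2$,*
$$|T_{k,j}(\lambda)|\le K\,\frac{\lambda}{\gamma_1}\,\Lambda(L)\,e^{-\delta L\sqrt\xi}. \tag{1.4}$$
*Consequently*
$$C_1\le K\xi^{-3/2},\qquad \gamma_2C_2\le K\xi^{-2},\qquad C_3\le K\xi^{-2}. \tag{1.5}$$
*For this ordering, none of these exponents can be reduced in a bound valid for all $n$ and $\xi$.*

*If $n$ is a power of two, or $n\ge K\xi^{-1/2}\ln(2/\xi)$, then*
$$C_1\le K\xi^{-1},\qquad \gamma_2C_2\le K\xi^{-3/2},\qquad C_3\le K\xi^{-3/2}. \tag{1.6}$$
*These orders are attained for $n=2^p\to\infty$, $h=1/n$.*

### Theorem 3

*For the ordering $\theta_n^*$ we have $\|T_{k,j}\|\le4/\xi$ for all $0\le j\le k\le n$, and (1.4) holds with $\Lambda\equiv1$. Hence (1.6) holds for every $n$.*

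In any ordering the factor with the largest parameter has norm at least $\gamma_2\max_k\tau_k-1$, which tends to $1/\xi-1$ as $n\to\infty$. Thus $4/\xi$ is of the best possible order. We do not claim that the exponent $3/2$ in (1.6) is the least over all orderings, or that $\theta_n^*$ satisfies Theorem 1.

*Note.* Estimate (1.4) is unaffected when the list is reversed. So for every $n$ the reverse of $\theta_n$ satisfies the bounds of Theorem 2 for $C_2$ and $C_3$, and by (1.2) it has $C_1\le1$.

**4.** Following [1], we model the computation with rounding by
$$\tilde B\frac{\tilde y_k-\tilde y_{k-1}}{\tau_k}+\tilde A\tilde y_{k-1}=\tilde f_k+\frac{\tilde w_k}{\tau_k}, \tag{1.7}$$
where $\tilde A$, $\tilde B$ are self-adjoint and, for all $y$,
$$|((A-\tilde A)y,y)|\le\alpha_1(Ay,y),\qquad |((B-\tilde B)y,y)|\le\alpha_2(By,y),\qquad 0\le\alpha_1,\alpha_2<1 .$$
We write $\|y\|_D=(Dy,y)^{1/2}$.

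### Theorem 4

*Suppose that $\alpha=(\alpha_1+\alpha_2)/(1-\alpha_2)<\xi$. Define $\tilde\gamma_1>0$, $g\in[0,h)$ and $\rho<1$ by*
$$\tilde\gamma_1=\gamma_1-\alpha\gamma_2,\qquad \cosh g=1+\frac{2\alpha}{1-\xi},\qquad \rho=\frac{\cosh ng}{\cosh nh}.$$
*Then for the ordering $\theta_n$*
$$\begin{aligned}\|\tilde y_n-u\|_{\tilde B}\le{}&\rho\|\tilde y_0-u\|_{\tilde B}+\frac{1-\rho}{\tilde\gamma_1}\max_k\|\tilde f_k-f\|_{\tilde B^{-1}}\\&+\Big(2\coth\frac{h-g}2-1\Big)\max_k\|\tilde w_k\|_{\tilde B^{-1}}+\frac{\alpha_1(1+\rho)}{\tilde\gamma_1}\|f\|_{\tilde B^{-1}} .\end{aligned} \tag{1.8}$$
*The quantities $C_1,C_2,C_3$ formed with the perturbed operators are bounded independently of $n$.*

The corresponding Theorem 2 of [1] assumes $n=2^p$ and $\alpha\le\xi/2$.

## 2. Estimates at the last level

**1.** Put
$$x=\frac{\gamma_1+\gamma_2-2\lambda}{\gamma_2-\gamma_1},\qquad x_0=\cosh h,\qquad c_i=\cos\beta_i .$$
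For $\lambda\in[\gamma_1,\gamma_2]$ write $x=\cos(\pi z/2n)$ with $0\le z\le2n$, and let $v=2nh/\pi$. For real $\nu>0$ define
$$F_\nu(z,\theta)=1-\frac{\sin^2(\pi z/4\nu)}{\sin^2(\pi\theta/4\nu)} .$$
With $\mathrm i$ the imaginary unit,
$$1-\tau_i\lambda=\frac{x-c_i}{x_0-c_i}=\frac{F_n(z,\theta(i))}{F_n(\mathrm iv,\theta(i))},\qquad F_n(\mathrm iv,\theta)>1,\qquad F_n(0,\theta)=1. \tag{2.1}$$

The pairing used in [3, 4] rests on the identity, valid for complex $z$,
$$F_n(z,\theta)F_n(z,2n-\theta)=F_{n/2}(z,\theta)=F_{n/2}(2n-z,\theta). \tag{2.2}$$
Factorizing the Chebyshev polynomials of degrees $m$ and $2m+1$ gives
$$\prod_\theta F_m(z,\theta)=\cos\frac{\pi z}2,\qquad \prod_\theta F_{m+1/2}(z,\theta)=\frac{\cos(\pi z/2)}{\cos\big(\pi z/(4m+2)\big)}, \tag{2.3}$$
where $\theta=1,3,\dots,2m-1$.

For odd $n$, (2.2) leads to a half-integer index. The next lemma lets us return to an integer one.

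**Lemma 1.** *Let $0<\mu\le\nu$, $0<\theta\le2\mu$, $0\le z\le2\mu$ and $v>0$. Then*
$$|F_\mu(z,\theta)|\le|F_\nu(z,\theta)|,\qquad F_\mu(\mathrm iv,\theta)\ge F_\nu(\mathrm iv,\theta).$$

*Proof.* The first inequality is trivial for $z=0$. For $z>0$ and $0<a\le\pi/4\mu$ let $r(a)=\sin az/\sin a\theta$. Then
$$a\,r'(a)/r(a)=az\cot az-a\theta\cot a\theta ,$$
and $s\cot s$ decreases on $(0,\pi/2]$. So if $z\ge\theta$, then $r\ge1$ and $r$ is non-increasing. If $z\le\theta$, then $r\le1$ and $r$ is non-decreasing. In both cases $|1-r^2|$ is non-increasing in $a$.

The second inequality holds because $\sinh av/\sin a\theta$ increases with $a$, since $s\coth s>1>s'\cot s'$. ∎

**2.** We prove (1.2). Put $Q_j(z)=\prod_{i>j}F_n(z,\theta_n(i))$. By (2.1) it is enough to show that
$$|Q_j(z)|\le1,\qquad 0\le z\le2n. \tag{2.4}$$
By (2.3) and continuity, (2.4) is equivalent to a lower bound for the complementary product:
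$$\prod_{i\le j}|F_n(z,\theta_n(i))|\ge\Big|\cos\frac{\pi z}2\Big|,\qquad 0\le z\le 2n. \tag{2.5}$$
We use induction on $n$. The case $n=1$ is immediate, and so is the case $j=n$. Let $n\ge2$ and $m=\lfloor n/2\rfloor$.

Suppose first that $j=2l$. Both sides of (2.5) are invariant under $z\mapsto2n-z$, so we may take $z\le n$. By (2.2) the left side equals
$$\prod_{i\le l}|F_{n/2}(z,\theta_m(i))| .$$
If $z\le2m$, Lemma 1 shows that this is at least $\prod_{i\le l}|F_m(z,\theta_m(i))|$, and the induction hypothesis applies. On the remaining interval $2m\le z\le n$ each factor increases with $z$, because $\theta_m(i)<2m$. The product is therefore at least its value at $z=2m$, which we have just shown to be at least $|\cos\pi m|=1$.

Now let $j<n$ be odd. Then $c_{j+1}<0$, and
$$Q_j=\frac{x-c_{j+1}}{1-c_{j+1}}\,Q_{j+1}.$$
The fraction has modulus at most $1$, and $j+1$ is even. This proves (2.4), and hence (1.2).

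**3.** For any ordering,
$$\tau_j\lambda\,T_{k,j}(\lambda)=T_{k,j}(\lambda)-T_{k,j-1}(\lambda),\qquad \sum_{j=1}^n\tau_jT_{n,j}(\lambda)=\frac{1-T_{n,0}(\lambda)}\lambda. \tag{2.6}$$
Taking $\lambda=\gamma_1$ shows that the first sum in (1.3) is always at least $(1-q_n)/\gamma_1$, as was noted in [1]. By (1.2), equality holds for $\theta_n$. The rest of Theorem 1 is the case $g=0$ of the following lemma.

**Lemma 2.** *Let $0\le g<h$ and $t=\tanh((h-g)/2)$. For the ordering $\theta_n$,*
$$W_n(g,h):=\sum_{j=1}^n\prod_{i>j}\frac{\cosh g-c_i}{\cosh h-c_i}\le\frac2t-1 .$$

*Proof.* We have $W_1=1$. Let $n\ge2$ and $m=\lfloor n/2\rfloor$. A pair with parent $\theta$ gives the factor
$$\frac{\cosh2g-\cos(\pi\theta/n)}{\cosh2h-\cos(\pi\theta/n)}\le\frac{\cosh2g-\cos(\pi\theta/2m)}{\cosh2h-\cos(\pi\theta/2m)} .$$
We use the inequality $\cosh b\ge\cosh a\cosh(b-a)$ for $0\le a\le b$. The second member of a pair, taken alone, gives at most $\cosh^2(g/2)/\cosh^2(h/2)\le1-t^2$. The appended entry gives $\cosh g/\cosh h\le(1-t^2)/(1+t^2)$. Hence, with $W'=W_m(2g,2h)$,
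$$W_{2m}\le(2-t^2)W',\qquad W_{2m+1}\le1+\frac{1-t^2}{1+t^2}(2-t^2)W' .$$
By induction $W'\le(1-t+t^2)/t$. Therefore
$$tW_{2m}\le2-t-t(1-t)(1-t^2)\le2-t,$$
$$tW_{2m+1}\le t+(1-t)(2-t^2)\frac{1+t^3}{1+t^2}\le2-t.\qquad∎$$

## 3. Estimates at the intermediate levels

**1.** We first estimate $T_{k-1,j}$ relative to the next root $\lambda_k$. This takes the place of the exchange argument used for $n=2^p$ in [3, 7]. Put
$$\omega_\nu(v,\theta)=1+\frac{\sin^2(\pi\theta/4\nu)}{\sinh^2(\pi v/4\nu)},\qquad\text{so that}\qquad \omega_n(v,\theta(k))=\frac{x_0-c_k}{x_0-1}=\frac{\lambda_k}{\gamma_1}.$$
Call $|1-\tau_i\lambda|$ the *contribution* of the $i$-th entry. An entry not less than $n$ contributes at most $1$.

Let $0<\theta<n$ and $c=\cos(\pi\theta/2n)$. Then $\omega_{n/2}(v,\theta)=(x_0^2-c^2)/(x_0^2-1)$, so for $|x|\le1$
$$\omega_{n/2}(v,\theta)\le\omega_n(v,\theta)\le\omega_n(v,2n-\theta),\qquad \frac{|x-c|}{x_0-c}\,\omega_{n/2}(v,\theta)\le\omega_n(v,2n-\theta).$$

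Suppose that, in either ordering, position $k$ belongs to a pair $\theta,\,2n-\theta$ with $\theta<n$. The positions $j<i<k$ then form complete pairs, possibly preceded by one second member and possibly followed by the entry $\theta$. If $P$ is the product of the contributions of the complete pairs, the inequalities above give
$$\frac{|T_{k-1,j}(\lambda)|}{\omega_n(v,\theta(k))}\le\frac{P}{\omega_{n/2}(v,\theta)}. \tag{3.1}$$
The parents of these pairs are consecutive and immediately precede $\theta$ in the parent list.

**Lemma 3.** *For the ordering $\theta^*_n$ and $0\le j<k\le n$, we have $\|T_{k-1,j}\|\le4\lambda_k/\gamma_1$.*

*Proof.* Let $N$ be the least power of two with $N\ge n$. We prove the following by induction on $n$, for all $z\in[0,2n]$ and $v>0$:

(a) $|T_{k-1,j}|\le1$ if $k\ge n-1$;

(b) $|T_{k-1,j}|\le(N/n)^2\omega_n(v,\theta_n^*(k))$ for all $k$.

For $n=1$ the product is empty. Let $n\ge2$, $m=\lceil n/2\rceil$ and $\nu=n/2$. Define $z'$ and $v'$ by
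$$z'=\min(z,2n-z),\qquad \sinh\frac{\pi v'}{4m}=\frac\nu m\sinh\frac{\pi v}{4\nu}.$$
For $0<\theta\le n$ we have $(\nu/m)\sin(\pi\theta/4\nu)\le\sin(\pi\theta/4m)\le\sin(\pi\theta/4\nu)$. Hence
$$F_m(\mathrm iv',\theta)\le F_\nu(\mathrm iv,\theta),\qquad \omega_m(v',\theta)\le(m/\nu)^2\omega_\nu(v,\theta).$$
Also $|F_\nu(z',\theta)|\le|F_m(z',\theta)|$ by Lemma 1. By (2.2), a complete pair thus contributes no more than its parent does at $(z',v')$.

Suppose that $k\ge n-1$, or that $k$ is the position of the single entry. The entries in positions $j<i<k$ that lie outside complete pairs are at least $n$. The parents of the complete pairs, if there are any, form a segment ending just before position $m-1$ or $m$. So $|T_{k-1,j}|\le1$ by (a) for $m$. This proves (a), and also (b) for these $k$.

For the other $k$, (b) for $m$ bounds the right side of (3.1) by $(N/2m)^2(m/\nu)^2=(N/n)^2$. Finally, $N<2n$. ∎

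**2.** For $\theta_n$, a pair may contribute more than its parent. The next lemma measures the excess.

**Lemma 4.** *Let $z\in[0,2m]$ be an even integer. For $\theta=1,3,\dots,2m-1$ put*
$$\ell(\theta)=\ln\frac{F_{m+1/2}(z,\theta)}{F_m(z,\theta)},\qquad D=-\ln\cos\frac{\pi z}{4m+2}.$$
*Then $\ell(\theta)\ge0$ and $\sum_\theta\ell(\theta)=D$. For every set $I$ of consecutive positions in $\theta_m$,*
$$\sum_{i\in I}\ell(\theta_m(i))\le\frac7{2m+1-z}+\frac{2|I|}m\,D. \tag{3.2}$$

*Proof.* The first two statements follow from Lemma 1 and (2.3). Let $\nu=m+1/2$. The identity $\sin^2a-\sin^2b=\sin(a+b)\sin(a-b)$ and Euler's product for the sine give
$$\ell(\theta)=\psi(\theta+z)+\psi(\theta-z)-2\psi(\theta),\qquad \psi(y)=\sum_{r\ge1}\ln\frac{1-(y/4\nu r)^2}{1-(y/4mr)^2}.$$
The function $\psi$ is even and has non-negative Taylor coefficients on $|y|<4m$. So $\ell$ is non-decreasing in $\theta$. Since $1-m^2/\nu^2\le1/m$, for $\eta=y/4m\in[0,1)$ we have
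$$\psi(y)\le\frac{\pi^2}{6m}\,\frac{\eta^2}{1-\eta^2}\le\frac{\pi^2}{3(4m-y)} .$$
Consequently $\ell(2m-1)\le2\psi(2m-1+z)\le7/(2m+1-z)$.

We next claim that, for each integer $d\ge1$, at most $1+|I|d/m$ entries in $I$ exceed $2m-d$. This is trivial for $d>m$. Otherwise choose $s\ge1$ with
$$\lfloor m/2^s\rfloor<d\le\lfloor m/2^{s-1}\rfloor .$$
An entry exceeding $2m-d$ immediately follows an entry less than $d$. The latter is the first member of its pair in each of the last $s$ stages of the construction, so its position is congruent to $1$ modulo $2^s$. As $2^{-s}<d/m$, the claim follows.

Write $\ell_r=\ell(2m+1-2r)$ for $1\le r\le m$, and $\ell_{m+1}=0$. By the claim, $I$ contains at most $1+2r|I|/m$ of the $r$ largest entries. Summation by parts bounds the left side of (3.2) by
$$\sum_{r=1}^m\Big(1+\frac{2r|I|}m\Big)(\ell_r-\ell_{r+1})=\ell_1+\frac{2|I|}mD.\qquad∎$$

It is enough to consider even integers $z$, for the following reason.

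**Lemma 5.** *For any ordering, $\|T_{k,j}\|$ is at most $\pi/2$ times the maximum of $|T_{k,j}|$ over $z=0,2,\dots,2n$.*

*Proof.* Put $x=\cos\varphi$. Consider an interval $J=[r\pi/n,(r+1)\pi/n]\subset[0,\pi]$, where $r$ is an integer, and let $\beta$ be its midpoint. Let $G=\cos n\varphi$ if $T_{k,j}$ vanishes at $\varphi=\beta$, and $G=\cos n\varphi/\sin((\varphi-\beta)/2)$ otherwise.

Then $T_{k,j}=G/S$, where $S$ is a constant times a product of factors $\sin((\varphi\pm\beta_i)/2)$ that do not vanish on $J$. The function $\ln|S|$ is concave on $J$, so $1/|S|$ is largest at an end of $J$.

The values of $|G|$ at the two ends are equal. In the first case they are its maximum. In the second, the inequality $|\sin n\sigma|\le2n|\sin(\sigma/2)|$ shows that $|G|$ exceeds them by a factor of at most $2n\sin(\pi/4n)\le\pi/2$. ∎

**Lemma 6.** *For the ordering $\theta_n$, let $0\le j<k\le n$, $k-j\le L$ and $Lh\le1$. Then*
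$$\|T_{k-1,j}\|\le K\Lambda(L)\,\lambda_k/\gamma_1 .$$

*Proof.* By Lemma 5 we may take $z=z_0$ to be an even integer. Put
$$n_s=\lfloor n/2^s\rfloor,\qquad z_{s+1}=\min(z_s,2n_s-z_s),$$
and define $p$ by $n_p=1$. Each $z_s$ is even and lies in $[0,2n_s]$. We descend through the lists $\theta_{n_s}$, evaluating at $(z_s,v)$ with $v$ fixed.

Let $I_0=\{i:j<i<k\}$, and let $I_{s+1}$ consist of the positions of the parents of the complete pairs in $I_s$. Since $n_s\ge n/2^{s+1}$,
$$|I_s|\le L/2^s,\qquad |I_s|/n_s\le2L/n .$$

If $n_s$ is even, a pair contributes exactly as much as its parent. If $n_s=2m+1$, the quotient of the two contributions is
$$e^{\ell(\theta)}\cdot\frac{F_m(\mathrm iv,\theta)}{F_{m+1/2}(\mathrm iv,\theta)},$$
with $\ell$ taken at $z_{s+1}$. Each of these fractions is at least $1$. By (2.3), their product over all $\theta$ is $\cosh(hn/n_s)\le\exp(2^{s+1}h)$. They occur only when $I_{s+1}$ is non-empty, and so only when $2^{s+1}\le L$. Their total product over the descent is therefore at most $e^{2Lh}\le e^2$.

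At each stage we apply (3.1), together with $\omega_{n_{s+1}}\le\omega_{n_s/2}$, which follows from the second part of Lemma 1. We stop when $I_s$ is empty. We also stop if the entry following $I_s$ is the appended one. In that case $I_{s+1}$ is a final segment of its list, and its contribution is at most $1$ by (2.4). Since $\omega\ge1$, we obtain
$$|T_{k-1,j}(\lambda)|\le e^{2+E}\,\lambda_k/\gamma_1, \tag{3.3}$$
where $E$ is the sum of $\ell$ over all the sets $I_{s+1}$ with $n_s$ odd, $s<p$.

For odd $n_s$ let $D_s=-\ln\cos(\pi z_{s+1}/2n_s)$, and for even $n_s$ let $D_s=0$. Lemma 4 gives
$$E\le\sum_{s<p}D_s,\qquad E\le7\sum_{s=1}^p\frac1{2n_s+1-z_s}+\frac{4L}n\sum_{s<p}D_s. \tag{3.4}$$

To estimate $\sum D_s$, put
$$\sigma_s=\sin\frac{\pi(z_s+1)}{2n_s+2},\qquad y=\frac{\pi(z_{s+1}+1)}{2n_s+2}\le\frac\pi2 .$$
Then $\sigma_s=\sin y$. If $n_s$ is odd, $\sigma_{s+1}=\sin2y\le2\sigma_se^{-D_s}$, because $y\ge\pi z_{s+1}/2n_s$. If $n_s$ is even, $\sigma_{s+1}=\sin2y'$ with $0<y'<y$, so the same inequality holds. Write $n=2^an_*$ and multiply these inequalities over $a\le s<p$. Since $\sigma_p=1/\sqrt2$ and $2^{p-a}\le n_*$, we get
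$$\sum_{s<p}D_s\le\ln(\sqrt2\,n_*).$$

The remaining sum in (3.4) is at most $5$. Indeed, the indices with $z_s\le n_s$ give at most $\sum1/n_s\le2$. If $s<s'$ are successive indices among the others, then $2n_s-z_s=z_{s'}>n_{s'}$. These indices therefore give at most $2$, apart from the last one, which gives at most $1$.

Thus $e^E\le\sqrt2\,e^{35}\Lambda(L)$, and (3.3) proves the lemma. ∎

**3.** We now deduce (1.4) for both orderings. Suppose that $M\ge1$ and $\|T_{r-1,j}\|\le M\lambda_r/\gamma_1$ for $j<r\le k$. Then
$$|T_{k,j}(\lambda)|\le M\lambda/\gamma_1,\qquad \gamma_1\le\lambda\le\gamma_2. \tag{3.5}$$
To see this, take the last $r\in(j,k]$ with $\lambda_r<\lambda$. Its factor has modulus at most $\lambda/\lambda_r$, and all later factors lie in $[0,1]$. If there is no such $r$, then $|T_{k,j}(\lambda)|\le1$.

By Lemma 3, (3.5) holds for $\theta_n^*$ with $M=4$, which gives the first statement of Theorem 3. By Lemma 6 it holds for $\theta_n$ with $M=K\Lambda(L)$, provided that $Lh\le1$.

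If $h>3$, every factor has modulus at most $1/\xi-1<1/4$, and (1.4) is trivial. It is also trivial for $L=0$. So let $h\le3$ and $L\ge1$. Apply (3.5) with the same angles and the same $x$, but with $h'=\min(h,1/L)$ in place of $h$. Returning to $h$, we obtain
$$|T_{k,j}(\lambda)|\le M\,\frac{\cosh h'-x}{\cosh h'-1}\,\Pi\le KM\frac\lambda{\gamma_1}(1+Lh)^2\,\Pi,\qquad \Pi=\prod_{i=j+1}^k\frac{\cosh h'-c_i}{\cosh h-c_i}\le1. \tag{3.6}$$
This suffices if $Lh<2$.

Let $Lh\ge2$. We claim that at least $Lh/3-2$ of the angles in $\Pi$ are less than $2\pi h$. Choose an integer $s\ge0$ with $h/3\le2^{-s}\le h$. If $2^s>n$, the claim is trivial. Otherwise the list $s$ stages earlier has length $m\le2n/2^s$. Each of its entries $\theta<2m$ generates a run of at most $2^s$ consecutive entries, which contains $\theta$ itself, with angle less than $\pi m/n\le2\pi h$. The runs cover the whole list, except for fewer than $2^s$ entries at the end of $\theta_n$. So any $L$ consecutive positions contain at least $L/2^s-2$ complete runs, which proves the claim.

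For these angles $\lambda_i/\gamma_1\le1+4\pi^2<41$. Since $h'\le h/2$, the corresponding factor of $\Pi$ is
$$1-\frac{\gamma_1}{\lambda_i}\cdot\frac{\cosh h-\cosh h'}{\cosh h-1}\le1-\frac3{164}.$$
Hence $\Pi\le Ke^{-\delta Lh}$. As $h\ge2\sqrt\xi$, (3.6) gives (1.4) after a reduction of $\delta$.

**4.** From (1.4) and the first identity in (2.6),
$$C_1\le\frac K\xi\max_{0\le L\le n}\Lambda(L)e^{-\delta L\sqrt\xi},\qquad \gamma_2C_2+C_3\le\frac K\xi\sum_{L=0}^n\Lambda(L)e^{-\delta L\sqrt\xi}.$$
In the bound for $C_2$, the factor $\lambda$ in (1.4) cancels the division by $\lambda$ in (2.6).

If $\Lambda\equiv1$ we obtain (1.6). This completes Theorem 3 and covers $n=2^p$ in Theorem 2.

If $n\ge K\xi^{-1/2}\ln(2/\xi)$ with $K$ large enough, then $4(\ln n)/n\le\delta\sqrt\xi/2$. So $\Lambda(L)\le e^{\delta L\sqrt\xi/2}$, and (1.6) follows again.

Finally, $\Lambda(L)\le6L$ for all $n$ and all $L\ge1$. This is clear if $4L\ge n$. If $y=4L/n<1$, then $n^y=(4L)^yy^{-y}\le4e^{1/e}L$. This proves (1.5).

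## 4. Perturbation of the operators

We prove Theorem 4. The spectrum of $\tilde C=\tilde B^{-1/2}\tilde A\tilde B^{-1/2}$ lies in $[\tilde\gamma_1,\gamma_2+\alpha\gamma_2]$, which corresponds to $|x|\le\cosh g$.

The roots $c_i$, $i>j$, consist of pairs $\pm c$, possibly zero, and at most one further root, which is negative. So for $y\ge1$ the modulus of $T_{n,j}$ at $x=-y$ does not exceed its value at $x=y$, and that value is non-decreasing in $y$. Together with (1.2), this gives
$$\|T_{n,j}(\tilde C)\|\le T_{n,j}(\tilde\gamma_1).$$
We have $T_{n,0}(\tilde\gamma_1)=\rho$. By (2.6) and Lemma 2,
$$\sum_{j=1}^n\tau_j\|T_{n,j}(\tilde C)\|\le\frac{1-\rho}{\tilde\gamma_1},\qquad \sum_{j=1}^n\|T_{n,j}(\tilde C)\|\le2\coth\frac{h-g}2-1 .$$

Put $\tilde u=\tilde A^{-1}f$ and $e_k=\tilde B^{1/2}(\tilde y_k-\tilde u)$. Then (1.7) gives
$$e_n=T_{n,0}(\tilde C)e_0+\sum_{j=1}^nT_{n,j}(\tilde C)\tilde B^{-1/2}\big(\tau_j(\tilde f_j-f)+\tilde w_j\big).$$
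Moreover,
$$\pm(\tilde A^{-1}-A^{-1})\le\alpha_1\tilde A^{-1}\le(\alpha_1/\tilde\gamma_1)\tilde B^{-1},$$
so that $\|\tilde u-u\|_{\tilde B}\le(\alpha_1/\tilde\gamma_1)\|f\|_{\tilde B^{-1}}$. The triangle inequality yields (1.8).

At the intermediate levels, Theorem 2 covers $|x|\le1$. For $1\le x\le\cosh g$ every factor lies in $(0,b]$, where $b=1-\tilde\gamma_1/\gamma_2<1$. On replacing $x$ by $-x$, the modulus of a complete pair, of a second member or of the appended factor does not increase. There is at most one unpaired first member, and it contributes at most $2/\xi$. So $|T_{k,j}|\le(2/\xi)b^{k-j-1}$ for $1\le|x|\le\cosh g$. The resulting sums are bounded independently of $n$. ∎

## 5. Exactness of the estimates

Throughout this section the ordering is $\theta_n$. In subsections 1 and 2 we take $h=1/n$, so that $\xi$ is of order $n^{-2}$. At $\lambda=\gamma_1$ all the factors lie in $(0,1)$, and hence
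$$T_{k,j}(\gamma_1)\ge q_n=1/\cosh1 .$$
Also $\gamma_2C_2\ge C_3$, since $\tau_j\ge1/\gamma_2$.

**1.** Let $n=2^p$ with $p$ large, and $k=n/2+1$. Then $\theta_n(k)=3$, so $|1-\tau_k\gamma_2|\ge\delta n^2$. For even $j\le n/2$, (2.2) gives $T_{k-1,j}(\gamma_2)=T_{k-1,j}(\gamma_1)$. Thus $C_1\ge\delta n^2$ and $C_3\ge\delta n^3$. These are the orders in (1.6).

**2.** Fix an integer $d\ge4$. For large $p$ put
$$n=2^p-1=2m+1,\qquad k=2^p-2^{p-d}+1,\qquad z=2m .$$
Position $k$ begins the run generated by the appended entry of the list of length $2^{d+1}-1$. So $\theta_n(k)=2^{d+1}-1$. The chosen $z$ corresponds to $\lambda\ge\gamma_2/4$. Hence $|1-\tau_k\lambda|\ge\delta_dn^2$, where $\delta_d$ denotes a positive constant depending only on $d$.

Let $0\le j\le2^{p-d}$, with $j$ divisible by $4$. The positions $j<i<k$ form complete pairs. Their parents occupy a segment $I$ of $\theta_m$ which itself consists of complete pairs. By (2.2), $\prod_{i\in I}F_m(2m,\theta_m(i))=1$. Therefore, in the notation of Lemma 4,
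$$\frac{|T_{k-1,j}(\lambda)|}{T_{k-1,j}(\gamma_1)}=\exp\sum_{i\in I}\ell(\theta_m(i)),\qquad D=-\ln\sin\frac\pi{2n}\ge\ln\frac{2n}\pi .$$
The complement of $I$ consists of at most two segments, each of length at most $2^{1-d}m$. Applying (3.2) to them shows that the sum over $I$ is at least $(1-\varepsilon)D-14$, where $\varepsilon=2^{3-d}$.

So $\|T_{k,j}\|\ge\delta_dn^{3-\varepsilon}$ for all these $j$, and
$$C_1\ge\delta_dn^{3-\varepsilon},\qquad \gamma_2C_2\ge C_3\ge\delta_dn^{4-\varepsilon}.$$
Since $d$ is arbitrary, the exponents in (1.5) cannot be reduced. This completes the proof of Theorem 2.

**3.** Finally we show that the bound $4/(3\sqrt\xi)$ for the second sum in (1.3) does not hold for all $n$. Fix $h$ and let $n=2^p-1\to\infty$. By the construction, $\beta_{n-r}$ has a limit for each fixed $r$. Let $W(h)$ be the sum of the limits of the terms of $W_n(0,h)$, counted from the end. Then $\liminf W_n(0,h)\ge W(h)$.

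In the limit, the comparison of a pair with its parent in Lemma 2 becomes an equality. A second member taken alone gives at least $1/\cosh h$, and the appended entry gives exactly $1/\cosh h$. Thus
$$W(h)\ge1+\frac{1+\cosh h}{\cosh^2h}\,W(2h).$$
Starting from $W(4)\ge1$, five applications give $W(1/8)>22$. For $h=1/8$ we have $\sqrt\xi=\tanh(1/16)>0.0624$. So the sum exceeds $1.37/\sqrt\xi$ for all large $p$.
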